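# Sharp breakdown bounds for orthogonality-based exponential squared loss estimation in partially linear spatial autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonality-based estimators remove the spline part of a partially linear spatial autoregressive model by a QR decomposition and apply a robust loss to the resulting contrasts. The decomposition is not unique, and we ask how robust its best choice can be. For every $n$ and $m$, we find the exact minimum, over all orthonormal contrast systems of a given size, of the number of contrasts that $m$ of the $n$ observations can corrupt. A Haar system attains it. Suppose that $o(n)$ spline functions are used and that the tuning constant of the exponential squared loss is controlled by a robust scale. Then the usual calibration, aimed at breakdown point $1/2$, gives asymptotically at most $1/8$, whatever the spline degree, knots and decomposition. The value $1/8$ is attained with splines of degree zero for data in general position, whereas Householder's decomposition gives zero. For near-maximizers of the criterion, the best value over all calibration levels is $1/4$. Under the usual calibration, the sharp threshold for randomly located outliers is about $0.167$.

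**Keywords** Breakdown point · Exponential squared loss · Haar basis · Orthogonal projection · Semiparametric spatial autoregressive models

## 1 Introduction

Partially linear spatial autoregressive models combine a spatially lagged response, linear covariate effects and an unknown smooth function. Su and Jin (2010) estimated them by profile quasi-maximum likelihood. Zhao et al. (2021) approximated the smooth function by B-splines and eliminated it by a QR decomposition, so that variables can be selected without estimating it.

Methods built on squared errors are vulnerable to outliers. For linear regression, Wang et al. (2013) introduced a penalized estimator based on the exponential squared loss (ESL), tuned to have asymptotic breakdown point $1/2$. Song et al. (2021) used this loss in parametric spatial autoregression. Wang et al. (2023) combined the two ideas: they multiply the data by a matrix whose orthonormal columns, or contrasts, are orthogonal to the splines, and apply the ESL procedure with its usual tuning to the result.

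However, the value $1/2$ then refers to transformed observations, and one faulty original observation enters many of them. How many depends on which orthonormal basis the decomposition returns, a choice that is immaterial for least squares. This raises the question studied here: *what is the largest breakdown point that any choice of the decomposition can deliver?*

Several earlier works are related. Alqallaf et al. (2009) described how linear transformations propagate outliers in multivariate data. Aquaro and Čížek (2013) derived breakdown points of robust panel estimators applied to differenced data, for particular, non-orthogonal transformations. Gannaz (2007) applied an orthogonal wavelet transform to partially linear models, treating the coefficients of the smooth function as the outliers. The closest mathematical result is due to Cheon and Shader (2000). They determined the minimum number of nonzero entries of an orthogonal matrix having a column without zeros, and related the minimizers to the Haar wavelet. Their count measures the average effect of one outlier. Breakdown depends instead on the union of the effects of many outliers, and to our knowledge its optimum over orthonormal bases has not been determined.

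We solve this extremal problem exactly at every sample size (Theorem 1). The main step is a decomposition of an arbitrary contrast system by nested minimal hitting sets, which exposes a dyadic structure in it. Under the assumptions of Sect. 3, it follows that the optimal asymptotic breakdown point is $1/8$ for the usual calibration and $1/4$ for the best one (Theorem 2). We also treat Householder's decomposition, splines of higher degree and randomly located outliers (Theorems 3 and 4). For splines of positive degree we obtain only the order of the optimum in the degree, not its exact value.

Section 2 describes the estimators and the Haar contrasts, and Sect. 3 states the results. Section 4 gives a procedure that attains the bounds, Sect. 5 a numerical example, and Sect. 6 concluding remarks. The proofs are in the Appendix.

## 2 Methodology

The model is

$$
Y_i=\rho\sum_{i'=1}^n w_{ii'}Y_{i'}+X_i^T\beta+g(U_i)+\epsilon_i,\qquad i\in[n]=\{1,\dots,n\}, \tag{1}
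$$

where $W=(w_{ii'})$ is a known weight matrix, $\beta\in\mathbb R^p$, $U_i\in[0,1]$ and $g$ is unknown. Write $Z=(WY,X)$, with rows $Z_i^T$, and $\theta=(\rho,\beta^T)^T$.

Let $S$ be the $n\times L$ matrix of B-splines of degree $\kappa\ge0$ with $K$ interior knots, evaluated at the $U_i$. Thus $L=K+\kappa+1$. We assume that $S$ has rank $L<n$, and put $N=n-L$. The last $N$ columns of the orthogonal factor in a QR decomposition of $S$ form a matrix $Q=(q_1,\dots,q_N)$ with $Q^TQ=I_N$ and $Q^TS=0$. Every matrix with these two properties arises in this way. Since B-splines sum to one, $Q$ belongs to

$$
\mathcal Q_{n,L}=\{Q\in\mathbb R^{n\times N}:Q^TQ=I_N,\ Q^T\mathbf 1=0\}.
$$

The transformed residuals and the ESL criterion are

$$
r(\theta)=Q^T(Y-Z\theta),\qquad \ell(\theta,\gamma)=\sum_{j=1}^N\exp\{-r_j(\theta)^2/\gamma\}. \tag{2}
$$

Wang et al. (2023) maximize $\ell$ minus an adaptive LASSO penalty, with a data-driven $\gamma$.

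We call $(Y_i,Z_i)$ the $i$th *record*, and regard $U_1,\dots,U_n$ and $Q$ as fixed. A set $A\subset[n]$ is *fatal* for an estimator $\hat\theta$ if $\|\hat\theta\|$ is unbounded when the records indexed by $A$ are replaced arbitrarily. The breakdown point (Donoho and Huber 1983) is

$$
\varepsilon_n^*=\min\{|A|/n: A\text{ is fatal}\},
$$

with $\varepsilon_n^*=1$ if no set is fatal.

Say that $A$ *touches* the contrast $q_j$ if it meets the support of $q_j$. Let $f_Q(A)$ be the number of contrasts that $A$ does not touch, and define

$$
c_Q(m)=\max_{|A|\le m}\{N-f_Q(A)\}.
$$

This is the largest number of transformed observations that $m$ outliers can corrupt.

Next we define the Haar contrasts. Sort the indices by $U_i$ and start with $n$ singleton groups. In each round, merge the first group with the second, the third with the fourth, and so on, leaving the last group alone if their number is odd. Stop as soon as $L$ groups remain, if necessary in the middle of a round. Each merger of two groups $G,G'$ contributes the unit vector proportional to

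$$
\mathbf 1_G/|G|-\mathbf 1_{G'}/|G'|. \tag{3}
$$

These are unbalanced Haar vectors (Girardi and Sweldens 1997). Each sums to zero and is constant on the support of every earlier one, so they form a matrix $Q^H\in\mathcal Q_{n,L}$. They are orthogonal to the indicators of the $L$ final groups. When the $U_i$ are distinct, $Q^H$ therefore comes from a QR decomposition for B-splines of degree zero with knots between these groups.

## 3 Breakdown properties

For a level $a\in(0,1)$, define the squared robust scale

$$
\gamma_a=\inf\{\gamma>0:\sup_\theta\ell(\theta,\gamma)\ge aN\}.
$$

Let $(\hat\theta,\hat\gamma)$ be an estimator together with its tuning constant, and let $\delta=\delta_n\ge0$ be a number that does not depend on the data. We use the following assumptions. Assumptions 2, 3 and 5 are required for every data set, contaminated or not.

**Assumption 1.** The $U_i$ are distinct, $a$ and $p\ge1$ are fixed, and $L=o(n)$ and $\delta=o(n)$.

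**Assumption 2.** $\ell(\hat\theta,\hat\gamma)\ge aN-\delta$.

**Assumption 3.** $0<\hat\gamma\le\Gamma(\gamma_a)$ for a finite nondecreasing function $\Gamma$ that does not depend on the data.

**Assumption 4.** The uncontaminated data are in general position: for all $A\subset[n]$, $u\ne0$ and $v$ supported on $A$, the vector $Q^T(Zu+v)$ has at most $|A|+p$ zero entries.

**Assumption 5.** $\ell(\hat\theta,\hat\gamma)\ge\sup_\theta\ell(\theta,\hat\gamma)-\delta$.

Assumption 2 says that the estimator is calibrated to fit a fraction $a$ of the contrasts. The algorithm of Wang et al. (2023, Sect. 4.2) satisfies it with $a=1/2$ and $\delta=(p+1)\log N$. Indeed, their constraint $\zeta(\gamma)\le1$ implies $\ell\ge N/2$ at the current iterate, where the penalty is at most $(p+1)\log N$, and their update maximizes the penalized criterion.

Assumption 3 keeps the tuning constant bounded whenever the robust scale is bounded. It is not imposed in that algorithm. Without it, all our upper bounds remain true if breakdown is defined as unboundedness of the pair $(\hat\theta,\hat\gamma)$.

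Assumption 4 is needed only for lower bounds. It holds almost surely if $Q$ depends only on the $U_i$ and $Z$ has a density given the $U_i$. To see this, fix $A$ and a set $J$ of $|A|+p+1$ contrasts, and let $Q_J$ be the corresponding submatrix. The space $\{Q_J^Tv: v\text{ supported on }A\}$ has codimension at least $p+1$, so the columns of $Q_J^TZ$ are almost surely linearly independent modulo this space. Such a density exists when $(X,\epsilon)$ has one and $W$ and $I-\rho W$ are nonsingular.

Assumption 5 is used only in Theorem 2(c). Section 4 gives a procedure that satisfies Assumptions 2, 3 and 5.

**Theorem 1** *For all integers $1\le L<n$ and $0\le m\le n$,*

$$
\min_{Q\in\mathcal Q_{n,L}}c_Q(m)=\min_{k\ge0}\Big\{km+\big(\lceil n/2^k\rceil-L\big)_+\Big\}, \tag{4}
$$

*where $k$ ranges over the integers. The matrix $Q^H$ attains the minimum for all $m$ simultaneously.*

In particular, when $L=o(n)$, some $n/8+o(n)$ observations corrupt half of the contrasts of any orthonormal system. First differences, which are not orthogonal, require about $n/4$. Orthogonality thus costs a factor of two.

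To state the consequences for estimation, put

$$
b(a)=\max_{k\ge1}\frac{1-a-2^{-k}}{k}. \tag{5}
$$

This function is decreasing, with $b(1/4)=1/4$, $b(1/2)=1/8$ and $b(3/4)=3/64$.

**Theorem 2** (*Optimal breakdown point*) *Suppose that Assumptions 1–3 hold.*

(a) *For every sequence $Q\in\mathcal Q_{n,L}$, $\limsup\varepsilon_n^*\le b(a)$.*

(b) *If $Q=Q^H$, $a\ge1/4$ and Assumption 4 holds, then $\varepsilon_n^*\to b(a)$.*

(c) *If Assumption 5 holds, then $\limsup\varepsilon_n^*\le1/4$ for every level $a$ and every sequence $Q\in\mathcal Q_{n,L}$.*

The next result concerns the decomposition used by standard software and splines of a prescribed degree.

**Theorem 3** *Suppose that Assumptions 2 and 3 hold.*

(a) *If $Q\in\mathcal Q_{n,L}$ consists of the last $N$ columns of a product of at most $L$ Householder reflections, then $c_Q(L)\ge N-L$. If also $L<aN-\delta$, then $\varepsilon_n^*\le L/n$.*

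(b) *Let Assumption 1 hold, fix the degree $\kappa$, and let the knots be arbitrary. Every QR decomposition of $S$ gives*

$$
\limsup\varepsilon_n^*\le\min\{b(a),\,1-a^{1/(\kappa+2)}\}.
$$

*If $a\ge1/4$, there is a decomposition, not depending on the records, for which Assumption 4 implies $\liminf\varepsilon_n^*\ge b(a)/(\kappa+1)$.*

At $a=1/2$, the optimum for degree $\kappa$ therefore lies between $1/\{8(\kappa+1)\}$ and $(\log2)/(\kappa+2)$. For cubic splines it lies between $1/32$ and $1/8$.

One may suspect that these limits require carefully placed outliers. Random placement helps only a little. Define

$$
\Lambda(\varepsilon)=\sum_{k=1}^\infty2^{-k}(1-\varepsilon)^{2^k}. \tag{6}
$$

**Theorem 4** *Suppose that Assumptions 1–3 hold. Fix the data and $\varepsilon\in(0,1)$, and let $A$ contain each index independently with probability $\varepsilon$.*

(a) *If $\Lambda(\varepsilon)<a$, then $P(A\text{ is fatal})\to1$ for every sequence $Q\in\mathcal Q_{n,L}$.*

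(b) *If $\Lambda(\varepsilon)>a$, $\varepsilon<a$, $Q=Q^H$ and Assumption 4 holds, then $P(A\text{ is fatal})\to0$.*

For $a=1/2$, the threshold is the root of $\Lambda(\varepsilon)=1/2$, which is approximately $0.167$.

**Remark** The results hold for every $W$, because we count faulty records. If a faulty response is also carried into the spatial lags, it alters at most $1+\omega$ records, where $\omega$ is the largest number of nonzero entries in a column of $W$. The lower bounds of Theorems 2 and 3 then hold after division by $1+\omega$.

The failures in Theorems 2(a), 3 and 4(a) also have a form that leaves $Y$ and $WY$ unchanged. By Lemma 2(i), altering only the first covariate on the same set of observations drives $\hat\beta_1$ to zero or $\|\hat\theta\|$ to infinity, however important that covariate is.

## 4 Algorithm and choice of tuning parameters

The following procedure is a penalized version of the MM-estimator of Yohai (1987). Fix a constant $C\ge1$.

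Step 1. Transform the data by $Q^H$. This requires only sorting and the group means in (3).

Step 2. Choose any $\hat\gamma$ with $\gamma_a<\hat\gamma\le C(1+\gamma_a)$.

Step 3. Find $\tilde\theta$ with $\ell(\tilde\theta,\hat\gamma)\ge\sup_\theta\ell(\theta,\hat\gamma)-1$.

Step 4. Let $\hat\theta$ maximize $\ell(\theta,\hat\gamma)-\log N\sum_l|\theta_l|/|\tilde\theta_l|$, where coordinates with $\tilde\theta_l=0$ are held at zero.

Since $\ell$ is nondecreasing in $\gamma$, Step 2 gives $\sup_\theta\ell(\theta,\hat\gamma)\ge aN$. Comparing $\hat\theta$ with $\tilde\theta$ in Step 4 then verifies Assumptions 2, 3 and 5 with $\delta=1+(p+1)\log N$. As for other high-breakdown methods, Steps 2–4 involve nonconvex optimization.

### 4.1 The choice of $L$

Degree zero is enough to remove $g$. The final groups have at most $2n/L$ members, because round $k$ begins only if $n/2^{k-1}>L$. Let $g$ have Lipschitz constant $C_g$, and let $\Delta_G$ be the range of the $U_i$ in group $G$. Since $\sum_G\Delta_G\le1$,

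$$
\|(Q^H)^Tg(U)\|^2\le C_g^2\sum_G|G|\Delta_G^2\le\frac{2nC_g^2}{L}\max_G\Delta_G .
$$

If the $U_i$ are independent with a common density bounded away from zero, their largest spacing is $O_p(\log n/n)$. The bound is then $O_p(n\log n/L^2)$. With $L=\lceil n^{2/3}\rceil$, the entire contribution of $g$ to the transformed data tends to zero in Euclidean norm, and Assumption 1 is respected. This parallels the differencing method of Yatchew (1997).

### 4.2 The choice of the level $a$

By Theorem 2, the procedure has limiting breakdown point $1/8$ at the customary level $a=1/2$, and the largest possible value $1/4$ at $a=1/4$. It pays to fit only a quarter of the contrasts because outliers can spoil many more contrasts than they can bring into agreement with a false parameter. The same level is used for pairwise differences in the least quartile difference estimator of Croux et al. (1994).

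## 5 A numerical example

Wang et al. (2023) use cubic splines with $K=\lfloor n^{1/9}\rfloor$ interior knots. Their simulations have $n=250,400,550$, and their Boston housing data have $n=506$. Table 1 gives the number of outliers needed to corrupt more than half of the contrasts at these sizes. The entries are computed from Theorems 1 and 3(a), not by simulation.

**Table 1** Smallest $m$ with $c_Q(m)>N/2$

| $n$ | $L$ | Householder | Best $Q\in\mathcal Q_{n,L}$ | $n/2$ |
|---|---|---|---|---|
| 250 | 5 | at most 5 | 33 | 125 |
| 400 | 5 | at most 5 | 52 | 200 |
| 506 | 5 | at most 5 | 65 | 253 |
| 550 | 6 | at most 6 | 71 | 275 |

For the Boston data, $p=12$ and $N/2-(p+1)\log N>169$. If the decomposition is computed by Householder's method, some five of the 506 census tracts therefore form a fatal set for every estimator satisfying Assumptions 2 and 3 with $a=1/2$ and $\delta=(p+1)\log N$.

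## 6 Conclusion

The robustness of an orthogonality-based ESL estimator depends on a choice of basis that least squares does not see. Under our assumptions, the standard choice has limiting breakdown point zero. The Haar choice is optimal, and gives $1/8$ at the usual calibration and $1/4$ at the best one.

These limits concern estimators that treat the contrasts as individual cases. They do not apply to methods that fit the spline robustly to the original observations. We have not considered errors in the $U_i$, and we make no claim about consistency or limiting distributions, for which the endogeneity of $WY$ must be addressed. The exact optimum for splines of a given positive degree remains open.

## Appendix

Write $q_{ij}$ for the $i$th entry of $q_j$, and identify contrasts with their indices. We begin with a dimension inequality.

**Lemma 1** *Let $Q\in\mathcal Q_{n,L}$, $D\subset[N]$ and $P=\sum_{j\in D}q_jq_j^T$. If $T\subset[n]$ and $P_{ii'}\ge0$ for all $i,i'\in T$, then $|D|+|T|\le n$.*

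*Proof* Otherwise the range of the projection $P$ contains a vector $x\ne0$ supported on $T$. Let $|x|$ be its entrywise absolute value. Then

$$
\|x\|^2=x^TPx\le|x|^TP|x|\le\|x\|^2 .
$$

Equality forces $|x|$ to lie in the range of $P$. This range is orthogonal to $\mathbf 1$, while $\mathbf 1^T|x|>0$, a contradiction. □

**Proof of Theorem 1** Consider $Q^H$ first. Contrasts created in the same round have disjoint supports, so $m$ indices touch at most $km$ contrasts from the first $k$ rounds. The number of contrasts created later is $(\lceil n/2^k\rceil-L)_+$. Hence $c_{Q^H}(m)$ is at most the right side of (4).

Now let $Q\in\mathcal Q_{n,L}$ be arbitrary. We construct index sets $[n]=T_0\supset T_1\supset\cdots$ and sets of contrasts $\emptyset=D_0\subset D_1\subset\cdots$.

Suppose that $T_{l-1}$ touches every contrast outside $D_{l-1}$, as is true for $l=1$. Choose $T_l\subset T_{l-1}$ minimal under inclusion with the same property. By minimality, each $i\in T_l$ has a contrast $j_l(i)\notin D_{l-1}$ with

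$$
\operatorname{supp}(q_{j_l(i)})\cap T_l=\{i\}. \tag{7}
$$

These contrasts are distinct. Put $D_l=D_{l-1}\cup\{j_l(i):i\in T_l\}$. Then $T_l$ touches every contrast outside $D_l$, so the construction continues. Moreover,

$$
|D_l|=|D_{l-1}|+|T_l|,
$$

and in particular $T_l$ is eventually empty.

Since the sets $T_l$ are nested, (7) shows that the support of every contrast in $D_l$ contains at most one element of $T_l$. The matrix $\sum_{j\in D_l}q_jq_j^T$ is therefore diagonal on $T_l\times T_l$, with nonnegative diagonal. Lemma 1 gives

$$
n-|D_l|\ge|T_l|=|D_l|-|D_{l-1}|,
$$

that is, $n-|D_l|\ge(n-|D_{l-1}|)/2$. By induction, $n-|D_l|\ge\lceil n/2^l\rceil$. Consequently,

$$
N-|D_l|\ge(\lceil n/2^l\rceil-L)_+\qquad\text{for all }l\ge0. \tag{8}
$$

Given $m$, let $k\ge0$ be the smallest integer with $|T_{k+1}|\le m$. Then $|T_k|\ge m$, so there is a set $A$ with $T_{k+1}\subset A\subset T_k$ and $|A|=m$. Because $A\supset T_{k+1}$, it touches all $N-|D_k|$ contrasts outside $D_k$. Because $A\subset T_k$, it also touches the $km$ distinct contrasts $j_l(i)\in D_k$ with $i\in A$ and $1\le l\le k$. By (8),

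$$
c_Q(m)\ge km+(\lceil n/2^k\rceil-L)_+ .
$$

This proves (4). □

The next lemma converts counts of contrasts into statements about the estimator. It adapts the leverage-point and general-position arguments that are standard in robust regression (see Yohai 1987).

**Lemma 2** *Let Assumptions 2 and 3 hold, and let $A\subset[n]$.*

(i) *If $f_Q(A)<aN-\delta$, then $A$ is fatal. Moreover, by altering only $X_{i1}$, $i\in A$, one can produce a sequence of data sets along which $\hat\beta_1\to0$ or $\|\hat\theta\|\to\infty$.*

(ii) *Let Assumption 5 hold, and suppose that each $i\in A$ has a contrast whose support meets $A$ exactly in $i$. If $f_Q(A)<|A|-\delta$, then $A$ is fatal.*

(iii) *Let Assumption 4 hold. If $f_Q(A)>aN$ and $|A|+p<aN-\delta$, then $A$ is not fatal.*

*Proof* For (i) and (ii), choose $z$ supported on $A$ such that $q_j^Tz\ne0$ for every contrast touched by $A$. This only requires avoiding finitely many hyperplanes. Fix $\xi\in\mathbb R$, and let $\theta^\xi$ have $\beta_1=\xi$ and all other coordinates zero.

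In case (i), put $y=0$. In case (ii), choose $y$ supported on $A$ so that $r_j(\theta^\xi)+q_j^Ty=0$ for the $|A|$ contrasts in the hypothesis. Each of these equations involves just one coordinate of $y$, with a nonzero coefficient, so this is possible.

Add $y+M\xi z$ to the response and $Mz$ to the first covariate, leaving the other columns of $Z$ unchanged. The residual vector becomes

$$
r(\theta)+Q^Ty+M(\xi-\beta_1)Q^Tz .
$$

At $\theta^\xi$ it does not depend on $M$. Since $\ell(\theta^\xi,\gamma)\to N$ as $\gamma\to\infty$, the scale $\gamma_a$ is bounded in $M$. By Assumption 3, so is $\hat\gamma$.

Suppose that, along some sequence $M\to\infty$, $\hat\theta$ converges to a finite limit with $\beta_1\ne\xi$. Then the residual of every touched contrast diverges, and

$$
\limsup\ell(\hat\theta,\hat\gamma)\le f_Q(A).
$$

In case (i) this contradicts Assumption 2. In case (ii) it contradicts Assumption 5, because $\ell(\theta^\xi,\hat\gamma)\ge|A|$. Thus, along a subsequence, either $\hat\beta_1\to\xi$ or $\|\hat\theta\|\to\infty$. As $\xi$ is arbitrary, $A$ is fatal. Taking $\xi=0$ gives the second assertion of (i).

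For (iii), let $Y,Z$ denote the uncontaminated data. After any replacement of the records in $A$, the untouched contrasts give

$$
\ell(0,\gamma)\ge f_Q(A)\exp(-\|Y\|^2/\gamma).
$$

Since $f_Q(A)>aN$, it follows that $\gamma_a$ is bounded uniformly over replacements. Hence $\hat\gamma\le\bar\gamma$ for a constant $\bar\gamma$. Let $R$ be the $(|A|+p+1)$th smallest absolute residual at $\hat\theta$. Assumption 2 gives

$$
aN-\delta\le|A|+p+N\exp(-R^2/\bar\gamma),
$$

so $R$ is also uniformly bounded.

Suppose that $\|\hat\theta\|\to\infty$ along a sequence of replacements. Passing to a subsequence, we may assume that $\hat\theta/\|\hat\theta\|\to u\ne0$ and that the residuals are bounded on a fixed set $J$ of $|A|+p+1$ contrasts. These residuals differ from $Q_J^T(Y-Z\hat\theta)$ by an element of the subspace

$$
V=\{Q_J^Tv:v\text{ supported on }A\}.
$$

The distance from $Q_J^TZ\hat\theta$ to $V$ is therefore bounded. Dividing by $\|\hat\theta\|$ gives $Q_J^TZu\in V$, contrary to Assumption 4. □

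**Proof of Theorem 2(a)** Take a small $\eta\in(0,a)$, and put $\varepsilon=b(a)+\eta$ and $m=\lceil\varepsilon n\rceil$. We have

$$
k\varepsilon+2^{-k}\ge1-a+\eta\qquad\text{for all }k\ge0,
$$

by (5) for $k\ge1$ and because $\eta<a$ for $k=0$. Theorem 1 gives $c_Q(m)\ge(1-a+\eta)n-L$. Hence some $A$ with $|A|\le m$ has $f_Q(A)\le(a-\eta)n$. For large $n$ this is less than $aN-\delta$, so $A$ is fatal by Lemma 2(i). Letting $\eta\to0$ completes the proof. □

**Proof of Theorem 2(b)** Let $k$ attain the maximum in (5), and take $0<\varepsilon<b(a)$. For $|A|\le\varepsilon n$, Theorem 1 gives

$$
f_{Q^H}(A)\ge n(1-k\varepsilon-2^{-k})-L-1 .
$$

This exceeds $aN$ for large $n$, since $1-k\varepsilon-2^{-k}>a$. Also $\varepsilon<b(a)\le1/4\le a$, so $|A|+p<aN-\delta$ for large $n$. By Lemma 2(iii), no such $A$ is fatal. Together with part (a), this proves the assertion. □

**Proof of Theorem 2(c)** Take a small $\eta>0$ and put $m=\lceil(1/4+\eta)n\rceil$. Since $(k+1)/4+2^{-k}\ge1$ for every integer $k\ge0$, Theorem 1 gives

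$$
m+c_Q(m)\ge(1+\eta)n-L .
$$

Among the sets of size at most $m$ that touch $c_Q(m)$ contrasts, choose a set $A$ of smallest size. Then $f_Q(A)\le m-\eta n<m-\delta$ for large $n$.

If $f_Q(A)=0$, Lemma 2(i) shows that $A$ is fatal for large $n$. Otherwise $|A|=m$, since an index from an untouched contrast could be added to a smaller set. By minimality, each $i\in A$ has a contrast whose support meets $A$ exactly in $i$. Lemma 2(ii) shows that $A$ is fatal. Now let $\eta\to0$. □

**Proof of Theorem 3(a)** A product of at most $L$ reflections differs from $I_n$ by a matrix of rank at most $L$. Thus $Q=E+F$, where $E$ consists of the last $N$ columns of $I_n$ and $\operatorname{rank}F\le L$. Choose a set $A$ of at most $L$ rows that spans the row space of $F$.

Suppose that $A$ does not touch $q_j$ and that $L+j\notin A$. The $j$th columns of $Q$ and $E$ both vanish on $A$, so the same is true of $F$. By the choice of $A$, the whole $j$th column of $F$ is zero. Then $q_j$ is a coordinate vector, contradicting $q_j^T\mathbf 1=0$. Hence $f_Q(A)\le|A|\le L$, and Lemma 2(i) completes the proof. □

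**Proof of Theorem 3(b)** The bound $b(a)$ is Theorem 2(a). Every contrast is orthogonal to the polynomials of degree at most $\kappa$ evaluated at the distinct points $U_i$. By the nonsingularity of Vandermonde matrices, its support has at least $\kappa+2$ elements. A uniformly random set of $m$ indices misses this support with probability at most $(1-m/n)^{\kappa+2}$. Some set of size $m$ therefore has

$$
f_Q(A)\le N(1-m/n)^{\kappa+2}.
$$

Taking $m=\lceil\varepsilon n\rceil$ with $(1-\varepsilon)^{\kappa+2}<a$ and applying Lemma 2(i) gives the second upper bound.

For the lower bound we use the discrete multiwavelets of Alpert et al. (1993). Put $d=\kappa+1$, and let $k$ attain the maximum in (5). Within each knot interval, divide the sorted indices into blocks of size $d2^k$. In total, $n_0\le(K+1)d2^k=o(n)$ indices are left over. Halve each block repeatedly, down to sub-blocks of size $d$.

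For a block or sub-block $G$, let $V(G)$ be the $d$-dimensional space of vectors that vanish outside $G$ and agree on $G$ with a polynomial in $U_i$ of degree at most $\kappa$. Whenever $G$ has been split into $G'$ and $G''$, take an orthonormal basis of the orthogonal complement of $V(G)$ in $V(G')\oplus V(G'')$. It has $d$ elements.

Vectors from nested sub-blocks are orthogonal, because the coarser vector is polynomial on the finer sub-block. Vectors from disjoint sub-blocks are also orthogonal. All of them are orthogonal to the columns of $S$, which are polynomial on each block. We obtain $(n-n_0)(1-2^{-k})$ orthonormal contrasts, and each index touches at most $kd$ of them. Complete them to an orthonormal basis $Q$ of the null space of $S^T$. Then

$$
f_Q(A)\ge(n-n_0)(1-2^{-k})-kd|A| .
$$

If $|A|\le\varepsilon n$ with $\varepsilon<b(a)/d$, both inequalities in Lemma 2(iii) hold for large $n$, and $A$ is not fatal. □

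**Proof of Theorem 4** Let $s_j$ be the support size of $q_j$. We first show that every $Q\in\mathcal Q_{n,L}$ satisfies

$$
Ef_Q(A)=\sum_{j=1}^N(1-\varepsilon)^{s_j}\le n\Lambda(\varepsilon). \tag{9}
$$

We use the random-sign argument of Hansel (1964). Fix $D\subset[N]$, and let $d_i$ be the number of contrasts in $D$ whose support contains $i$. Choose independent uniform signs $\sigma_j$, and let

$$
T=\{i:\sigma_jq_{ij}\ge0\text{ for all }j\in D\}.
$$

Lemma 1 applies to $D$ and $T$. Taking expectations gives

$$
|D|+\sum_{i=1}^n2^{-d_i}\le n .
$$

For integers $k\ge0$, convexity gives $2^{-d_i}\ge2^{-k-1}(k+2-d_i)$, the right side being the line through the values at $k$ and $k+1$. Since $\sum_id_i=\sum_{j\in D}s_j$, we obtain

$$
\sum_{j\in D}(2^{k+1}-s_j)\le n(2^{k+1}-k-2). \tag{10}
$$

Define

$$
\Phi(t)=\sum_{j=1}^N(t-s_j)_+,\qquad H(t)=\sum_{l\ge1}2^{-l}(t-2^l)_+ .
$$

We have $H(2^{k+1})=2^{k+1}-k-2$. Taking $D=\{j:s_j<2^{k+1}\}$ in (10) shows that $\Phi\le nH$ at $t=2,4,8,\dots$, and both functions vanish at zero. Between consecutive such points, $\Phi$ is convex and $H$ is affine. Hence $\Phi\le nH$ on $[0,\infty)$. With $\lambda=-\log(1-\varepsilon)$,

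$$
(1-\varepsilon)^s=\lambda^2\int_0^\infty(t-s)_+e^{-\lambda t}\,dt ,
$$

so integration gives (9).

For fixed $k\ge1$ and large $n$, the matrix $Q^H$ has at least $\lfloor n/2^k\rfloor$ contrasts of support size $2^k$. Together with (9), this yields

$$
Ef_{Q^H}(A)/n\to\Lambda(\varepsilon). \tag{11}
$$

Next we show that $f_Q(A)$ is concentrated, whatever $Q$ is. Fix $s$. The sunflower lemma (Erdős and Rado 1960) states that every sufficiently large family of distinct sets of size at most $s$ contains $s+1$ sets whose pairwise intersections all coincide. The required size of the family depends only on $s$.

No $s+1$ supports of size at most $s$ that contain a common index can have this form. If they did, the restrictions of the corresponding contrasts to the common intersection would be $s+1$ nonzero orthogonal vectors in a space of dimension at most $s$. Likewise, at most $s$ contrasts can share one support of size at most $s$. Hence each index touches at most $B_s$ contrasts with $s_j\le s$, where $B_s$ depends only on $s$.

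Contrasts with disjoint supports are touched independently. The number of untouched contrasts with $s_j\le s$ therefore has variance at most $nsB_s$. The number of untouched contrasts with $s_j>s$ has expectation at most $n(1-\varepsilon)^s$. Letting first $n$ and then $s$ tend to infinity gives

$$
\{f_Q(A)-Ef_Q(A)\}/n\to0\quad\text{in probability.} \tag{12}
$$

Part (a) follows from (9), (12) and Lemma 2(i). Part (b) follows from (11), (12), Lemma 2(iii) and the convergence in probability of $|A|/n$ to $\varepsilon<a$. □
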